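\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the convergence rate of LSE\\
for long-range dependent random fields on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anh, Olenko and Vaskovych bounded the Kolmogorov distance between the normalized least squares estimator in a spherical regression model with long-range dependent errors and its Hermite-type limit. We give a short self-contained proof of their theorem. It consists of one mean-square estimate and one bound on the limit density, and it treats all Hermite ranks alike. The proof also gives a faster rate, requires no smoothness of the weight, and applies to weighted functionals on surfaces such as the boundary of a cube.
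\end{abstract}

\noindent\textbf{AMS classification:} 60G60, 60F05, 62J05.

\section{Introduction}

Regression with strongly dependent errors is a standard problem of spatial statistics. When the errors are non-linear functions of a Gaussian field, the least squares estimator (LSE) need not be asymptotically normal. Its limit is a multiple Wiener--It\^o integral of the kind found in \cite{DM,Taq}, and one wants to know how quickly this limit is approached.

For random fields, rates of convergence to such limits were obtained in \cite{ALO} for Hermite rank two and in \cite{ALOV} for all ranks. These results were carried over from solid bodies to hypersurfaces in \cite{OV}. Anh, Olenko and Vaskovych \cite{AOV} then treated weighted functionals on expanding spheres, and so obtained a rate for the LSE. Their main result, \cite[Theorem~4]{AOV}, is the subject of this article.

The only earlier proof known to us is spread over \cite{ALOV,OV,AOV}. It uses the decay of Fourier transforms of surface measures, a recursive convolution estimate and a Tauberian theorem. The higher Hermite terms are estimated by splitting an integral at an optimized scale, and the leading term by a separate comparison inequality for Wiener--It\^o integrals. Concentration of the limit is controlled by a density theorem in rank two and by the Carbery--Wright inequality in higher ranks.

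We use none of these tools. Our proof rests on two observations. First, the ratio of the kernel of the leading term to the limit kernel is a geometric mean of functions of one variable. A single pointwise bound therefore controls it on the whole space, and the entire mean-square error reduces to the finiteness of $\iint\|u-v\|^{-s}\sigma(\dd u)\sigma(\dd v)$. Second, adding bump functions with disjoint supports to the underlying field changes the limit by a sum of polynomials, each in the height of one bump. If the heights are independent, this sum has a bounded density, and hence so does the limit. Apart from basic Gaussian analysis, we quote only Potter's bound and the one-dimensional van der Corput lemma.

Several ingredients come from earlier work. Rescaling the spectral representation goes back to \cite{DM}, and the resulting coupling appears in \cite{OV,AOV}. Rates of convergence to Hermite laws were derived from mean-square estimates in \cite{BN}. Lemma~\ref{energy} is a version of \cite[Lemma~2]{AOV}, which we prove by the classical Fourier computation of Riesz energies, see \cite[Chapter~3]{Mat}. Studying a Gaussian functional along finitely many shifts is the idea of the stratification method \cite{DLS}; bounded densities of integral functionals of Brownian motion were obtained in \cite{Bor,Lif}. The closest result to Lemma~\ref{density} that we know is due to Moldavskaya \cite{Mol}, who proved by Malliavin calculus and induction on the rank that weighted Hermite integrals over an interval have Schwartz densities. That paper also uses the fact that contracting the kernel multiplies the weight by a function. We need only boundedness of the density, and disjoint supports give this without induction.

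Section~\ref{defs} fixes the notation and lists the classical facts that we use. The model and the statements are in Section~\ref{results}, and the proofs are in Section~\ref{proofs}. Section~\ref{examples} revisits the examples simulated in \cite{AOV}, and Section~\ref{future} mentions some open questions.

\section{Definitions}\label{defs}

Let $d\ge2$, let $S(r)\subset\R^d$ be the sphere of radius $r$ centred at the origin, and put $S=S(1)$. We write $\sigma$ for surface measure, $|A|$ for the Lebesgue measure of $A\subset\R$, and $C$ for finite non-random constants that do not depend on $r$. A ball of radius $t$ meets $S$ in a set of measure at most $Ct^{d-1}$. Hence
\begin{equation}\label{riesz}
\int_S\int_S\|u-v\|^{-s}\,\sigma(\dd u)\,\sigma(\dd v)<\infty,\qquad 0<s<d-1.
\end{equation}
The Kolmogorov distance is $\rho(X,Y)=\sup_z|P(X\le z)-P(Y\le z)|$.

\begin{definition}
Let $\zeta$ be standard normal and $\E G^2(\zeta)<\infty$. Expand $G=\sum_{j\ge0}C_jH_j/j!$ in monic Hermite polynomials, so that $\sum_jC_j^2/j!<\infty$. The Hermite rank of $G$ is the least $j$ with $C_j\ne0$.
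\end{definition}

Let $\HH$ be the real Hilbert space of those $v\in L_2(\R^d;\mathbb C)$ for which $v(-\lambda)=\overline{v(\lambda)}$. Its tensor power $\HH^{\otimes m}$ is the analogous space on $\R^{dm}$. For symmetric $F\in\HH^{\otimes m}$, let $I_m(F)$ be the multiple Wiener--It\^o integral with respect to a fixed complex Gaussian white noise, and let $I_0(c)=c$. The map $I_m$ is linear, integrals of different orders are orthogonal, and
\begin{equation}\label{ito}
\E I_m^2(F)=m!\,\|F\|_2^2,\qquad I_m(v^{\otimes m})=H_m(I_1(v))\quad\text{if }\|v\|_2=1,
\end{equation}
see \cite{Maj}. For $e\in\HH$, let $F\otimes_k e$ be the kernel obtained by integrating $k$ of the variables of $F$ against $\bar e$. The Cameron--Martin formula, see \cite[Chapter~14]{Jan}, gives for Borel sets $A\subset\R$
\begin{equation}\label{cm}
\E\Big[\mathbf 1_A(I_m(F))\exp\big(I_1(e)-\tfrac12\|e\|_2^2\big)\Big]
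=P\Big(\sum_{k=0}^m\binom mk I_{m-k}(F\otimes_k e)\in A\Big).
\end{equation}
Indeed, the change of measure on the left shifts the Gaussian process $I_1(v)$, $v\in\HH$, by $\langle v,e\rangle$. For linear combinations of kernels $v^{\otimes m}$, formula \eqref{cm} therefore follows from \eqref{ito} and the identity $H_m(x+y)=\sum_k\binom mkH_{m-k}(x)y^k$. These combinations are dense among symmetric kernels, and equality of laws is preserved under convergence in probability.

\begin{definition}
A positive measurable function $U$ belongs to $R_\tau$ if $U(tr)/U(r)\to t^\tau$ as $r\to\infty$, for each $t>0$. Functions in $R_0$ are called slowly varying.
\end{definition}

Potter's bound \cite[Theorem~1.5.6]{BGT} gives, for $U\in R_\tau$ and $\delta>0$, an $r_0$ such that
\begin{equation}\label{potter}
U(s)\le2\,U(r)\max(r/s,s/r)^{|\tau|+\delta},\qquad r,s\ge r_0.
\end{equation}
Also, $r^{\tau-\delta}\le U(r)\le r^{\tau+\delta}$ for large $r$.

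Finally, let $p$ be a real polynomial of degree $m\ge1$ with leading coefficient $a$. By van der Corput's lemma \cite[Chapter~VIII, Proposition~2]{Stein},
\begin{equation}\label{vdc}
\Big|\int_{-1}^1e^{isp(t)}\,\dd t\Big|\le C|as|^{-1/m},\qquad s\ne0,
\end{equation}
where $C$ depends only on $m$.

\section{Model and results}\label{results}

In the model of \cite{AOV} one observes
\[
\xi(x)=a_rh(x)+G(\eta(x)),\qquad x\in S(r),
\]
where $a_r$ is unknown, $h(x)=h_{rad}(\|x\|)h_{sp}(x/\|x\|)$ with $h_{rad}(r)\ne0$, and $G$ has Hermite rank $\kappa\ge1$. We suppose that $h_{sp}$ is bounded and measurable, and that it is strictly positive or strictly negative on some non-empty open subset of $S$. This covers the smooth functions $h_{sp}\not\equiv0$ considered in \cite{AOV}. The conditions on $\eta$ are those of \cite{AOV}.

\begin{assumption}\label{a1}
The field $\eta$ is a measurable, centred, homogeneous isotropic Gaussian field on $\R^d$. Its covariance satisfies $B(0)=1$ and $B(x)=\|x\|^{-\alpha}L_0(\|x\|)$, with $L_0$ slowly varying at infinity.
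\end{assumption}

\begin{assumption}\label{a2}
One has $B(x)=\int_{\R^d}e^{i\langle\lambda,x\rangle}f(\|\lambda\|)\,\dd\lambda$, where
\[
f(\|\lambda\|)=c_2\|\lambda\|^{\alpha-d}L(1/\|\lambda\|),\qquad
c_2=\frac{\Gamma((d-\alpha)/2)}{2^\alpha\pi^{d/2}\Gamma(\alpha/2)},
\]
$L$ is slowly varying, and $L(\|\cdot\|)$ is locally bounded on $\R^d$, that is, $L$ is bounded on bounded sets. Moreover, there are $\tau\le0$ and $g\in R_\tau$ with $g(r)\to0$ such that for large $r$
\begin{equation}\label{remainder}
\Big|1-\frac{L(tr)}{L(r)}\Big|\le Cg(r)h_\tau(t),\quad t\ge1,
\qquad\text{where}\quad h_\tau(t)=\int_1^tx^{\tau-1}\,\dd x .
\end{equation}
\end{assumption}

Throughout, $0<\alpha<(d-1)/\kappa$. The LSE is $\hat a_r=\int_{S(r)}\xi h\,\dd\sigma\big/\int_{S(r)}h^2\,\dd\sigma$. With $N_r=c_2r^{-\alpha}L(r)$, its normalized error is
\begin{equation}\label{XrG}
X_{r,G}:=\frac{\kappa!\,h_{rad}(r)\int_Sh_{sp}^2\,\dd\sigma}{C_\kappa N_r^{\kappa/2}}\,(\hat a_r-a_r)
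=\frac{\kappa!}{C_\kappa N_r^{\kappa/2}}\int_SG(\eta(ru))h_{sp}(u)\,\sigma(\dd u).
\end{equation}
To describe the limit, put, for bounded measurable $w:S\to\R$,
\[
K_w(x)=\int_Se^{i\langle x,u\rangle}w(u)\,\sigma(\dd u),\qquad
F_m[w](\lambda_1,\dots,\lambda_m)=K_w(\lambda_1+\dots+\lambda_m)\prod_{j=1}^m\|\lambda_j\|^{(\alpha-d)/2}.
\]
In particular, $F_0[w]=\int_Sw\,\dd\sigma$.

\begin{lemma}\label{energy}
If $a_1,\dots,a_m>0$ and $a_1+\dots+a_m<d-1$, then
\[
\int_{\R^{dm}}|K_w(\lambda_1+\dots+\lambda_m)|^2\prod_{j=1}^m\|\lambda_j\|^{a_j-d}\,\dd\lambda_j<\infty .
\]
\end{lemma}

Thus $F_m[w]\in\HH^{\otimes m}$ for $m\le\kappa$, and we can define
\[
X_\kappa:=I_\kappa(F_\kappa[h_{sp}]).
\]
The variables $X_{r,G}$ and $X_\kappa$ are the same as in \cite{AOV}. The next lemma turns \eqref{remainder} into a bound that holds at all frequencies.

\begin{lemma}\label{slow}
Let $L$ and $g$ be as in Assumption~\ref{a2}, and let $\gamma\in R_{-\theta}$, $\theta\ge0$, satisfy $g(r)=O(\gamma(r))$. For each $q>\theta$ there is $C$ such that for all large $r$ and all $t>0$
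\[
\bigg|\Big(\frac{L(r/t)}{L(r)}\Big)^{\kappa/2}-1\bigg|\le C\gamma(r)\max(t,1/t)^q .
\]
\end{lemma}

The last lemma lets us pass from mean-square distance to Kolmogorov distance.

\begin{lemma}\label{density}
There is $C$ such that $P(X_\kappa\in A)\le C|A|$ for all Borel sets $A\subset\R$.
\end{lemma}

Our main result is as follows.

\begin{theorem}\label{main}
Let $G$ have Hermite rank $\kappa\ge1$, and let Assumptions~\ref{a1} and~\ref{a2} hold with $0<\alpha<(d-1)/\kappa$. If $\tau<0$, then, as $r\to\infty$,
\[
\rho(X_{r,G},X_\kappa)=o(r^{-\varkappa})\quad\text{for every}\quad
\varkappa<\tfrac13\min(\alpha,\;d-1-\kappa\alpha,\;-2\tau).
\]
If $\tau=0$, then $\rho(X_{r,G},X_\kappa)=O(g^{2/3}(r))$.
\end{theorem}

It contains the theorem of Anh, Olenko and Vaskovych.

\begin{corollary}[{\cite[Theorem~4]{AOV}}]\label{old}
Under the same hypotheses, put $b=1$ for $\kappa\le2$, $b=1/\kappa$ for $\kappa\ge3$, and
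\[
\varkappa_1=\min\bigg(-2\tau,\ \Big(\sum_{j=2}^\kappa\frac1{d-j\alpha}+\frac1{d-1-\kappa\alpha}\Big)^{-1}\bigg).
\]
If $-(d-\kappa\alpha)/2<\tau<0$, then $\rho(X_{r,G},X_\kappa)=o(r^{-\varkappa})$ for every
\[
\varkappa<\frac b{2+b}\min\Big(\frac{\alpha(d-1-\kappa\alpha)}{d-1-(\kappa-1)\alpha},\ \varkappa_1\Big).
\]
If $\tau=0$, then $\rho(X_{r,G},X_\kappa)=O(g^{2b/(2+b)}(r))$.
\end{corollary}

\begin{rem}
In \cite{AOV} the last bound is printed without the symbol $O$. It has to be read as an order estimate, since the assumptions remain true when $g$ is replaced by $2g$.
\end{rem}

\section{Proofs of the results from Section~\ref{results}}\label{proofs}

\begin{proof}[Proof of Lemma~\ref{energy}]
For $0<a<d$ and $\varepsilon>0$ let $k_{a,\varepsilon}(\lambda)=\int_\varepsilon^\infty t^{(d-a)/2-1}e^{-t\|\lambda\|^2}\dd t$. This function is integrable and increases to $\Gamma(\frac{d-a}2)\|\lambda\|^{a-d}$ as $\varepsilon\downarrow0$. Its Fourier transform satisfies
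\[
0\le\hat k_{a,\varepsilon}(x)=\pi^{d/2}\int_\varepsilon^\infty t^{-a/2-1}e^{-\|x\|^2/(4t)}\,\dd t\le C\|x\|^{-a},
\]
with $C$ independent of $\varepsilon$. By Fubini's theorem,
\[
\int_{\R^{dm}}|K_w(\lambda_1+\dots+\lambda_m)|^2\prod_jk_{a_j,\varepsilon}(\lambda_j)\,\dd\lambda_j
=\int_S\int_Sw(u)w(v)\prod_j\hat k_{a_j,\varepsilon}(u-v)\,\sigma(\dd u)\,\sigma(\dd v).
\]
The right side is bounded uniformly in $\varepsilon$ by \eqref{riesz} with $s=\sum_ja_j$. Let $\varepsilon\downarrow0$ and use monotone convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{slow}]
Put $s=r/t$, $M=\max(r/s,s/r)$, $\delta=(q-\theta)/(\kappa+1)$ and $U=\gamma L\in R_{-\theta}$. Apply \eqref{remainder} at the smaller of $r$ and $s$. As $h_\tau(M)\le\ln M\le M^\delta/\delta$, this gives $|L(s)-L(r)|\le CU(\min(r,s))M^\delta$ for large $r$ and $s$. Hence, by \eqref{potter} for $L$ and $U$, there is $r_0$ such that
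\begin{equation}\label{two}
L(s)\le CL(r)M^\delta,\qquad |L(s)-L(r)|\le CU(r)M^{\theta+2\delta}
\end{equation}
for $r,s\ge r_0$.

At $s=r_0$ the right sides of \eqref{two} are bounded away from zero for $r\ge r_0$, again by \eqref{potter}. When $s$ moves below $r_0$ they increase, while the left sides change by at most $\sup_{(0,r_0]}L<\infty$. So \eqref{two} holds, with a larger $C$, for all $s>0$ and $r\ge r_0$. For $y=L(s)/L(r)$ we obtain
\[
|y^{\kappa/2}-1|\le|y^\kappa-1|\le\kappa|y-1|\max(1,y)^{\kappa-1}\le C\gamma(r)M^{\theta+(\kappa+1)\delta}=C\gamma(r)M^q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{density}]
For real $\varphi\in C_c^\infty(\R^d)$ define $e_\varphi\in\HH$ by
\[
e_\varphi(\lambda)=(2\pi)^{-d}\|\lambda\|^{(d-\alpha)/2}\int_{\R^d}e^{i\langle\lambda,x\rangle}\varphi(x)\,\dd x .
\]
Fourier inversion gives $\int e^{i\langle\lambda,u\rangle}\|\lambda\|^{(\alpha-d)/2}\,\overline{e_\varphi(\lambda)}\,\dd\lambda=\varphi(u)$, and this integral converges absolutely. By Fubini's theorem,
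\begin{equation}\label{contract}
F_\kappa[h_{sp}]\otimes_ke_\varphi=F_{\kappa-k}[h_{sp}\varphi^k].
\end{equation}

Choose real $\varphi_0,\dots,\varphi_\kappa\in C_c^\infty(\R^d)$ with disjoint supports and $\int_Sh_{sp}\varphi_j^\kappa\,\dd\sigma\ne0$. Small non-negative bumps centred in an open part of $S$ where $h_{sp}$ has a strict sign will do. If $\varphi=\sum_jt_j\varphi_j$, then $\varphi^k=\sum_jt_j^k\varphi_j^k$ for $k\ge1$. Writing $e_j=e_{\varphi_j}$, we get from \eqref{cm} and \eqref{contract}
\begin{equation}\label{shift}
\E\Big[\mathbf 1_A(X_\kappa)\exp\Big(\sum_jt_jI_1(e_j)-\tfrac12\Big\|\sum_jt_je_j\Big\|_2^2\Big)\Big]
=P\Big(X_\kappa+\sum_jp_j(t_j)\in A\Big),
\end{equation}
where
\[
p_j(t)=\sum_{k=1}^\kappa\binom\kappa kI_{\kappa-k}\big(F_{\kappa-k}[h_{sp}\varphi_j^k]\big)\,t^k .
\]
The leading coefficient of $p_j$ is $\int_Sh_{sp}\varphi_j^\kappa\,\dd\sigma$, which is non-zero and non-random.

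Now average \eqref{shift} over independent $t_0,\dots,t_\kappa$, each uniform on $[-1,1]$. On both sides take this average first, with the white noise fixed. On the left, by Jensen's inequality, the average of the exponential is at least $c:=\exp(-\frac16\sum_j\|e_j\|_2^2)>0$. On the right, $\sum_jp_j(t_j)$ is a sum of $\kappa+1$ independent variables. By \eqref{vdc}, its characteristic function has modulus at most $\min(1,C|s|^{-(\kappa+1)/\kappa})$, with $C$ non-random. This bound is integrable in $s$, so the sum has a density bounded by a non-random constant. Therefore $cP(X_\kappa\in A)\le C|A|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\tau=0$, put $\theta=0$ and $\gamma=g$. If $\tau<0$, put $\gamma(r)=r^{-\theta}$, where $\theta>0$ and $3\varkappa<2\theta<\min(\alpha,d-1-\kappa\alpha,-2\tau)$. In both cases $\gamma\in R_{-\theta}$ and $g=O(\gamma)$, and it suffices to show that $\rho(X_{r,G},X_\kappa)\le C\gamma^{2/3}(r)$ for large $r$. Fix $q$ with
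\[
2\theta<2q<\min(\alpha,\;d-1-\kappa\alpha).
\]

We first realize $X_{r,G}$ on the same white noise as $X_\kappa$. The functions
\[
v_{r,u}(\lambda)=e^{i\langle\lambda,u\rangle}\sqrt{r^{-d}f(\|\lambda\|/r)}
=N_r^{1/2}e^{i\langle\lambda,u\rangle}\|\lambda\|^{(\alpha-d)/2}\Big(\frac{L(r/\|\lambda\|)}{L(r)}\Big)^{1/2}
\]
are unit vectors in $\HH$, continuous in $u$, and $\langle v_{r,u},v_{r,u'}\rangle=B(r(u-u'))$. So replacing $\eta(ru)$ by $I_1(v_{r,u})$ in \eqref{XrG} does not change the law of $X_{r,G}$. Do so and expand $G$. By \eqref{ito}, and because the bounded linear map $I_\kappa$ commutes with integration in $u$,
\[
X_{r,G}=I_\kappa(F_\kappa[h_{sp}]\,Q_r)+V_r,\qquad
Q_r=\prod_{j=1}^\kappa\Big(\frac{L(r/\|\lambda_j\|)}{L(r)}\Big)^{1/2},
\]
where $V_r$ collects the Hermite terms of order greater than $\kappa$.

The number $Q_r$ is the geometric mean of the $\kappa$ numbers $(L(r/\|\lambda_j\|)/L(r))^{\kappa/2}$, so it lies between the smallest and the largest of them. By Lemma~\ref{slow},
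\[
(Q_r-1)^2\le C\gamma^2(r)\sum_{j=1}^\kappa\big(\|\lambda_j\|^{2q}+\|\lambda_j\|^{-2q}\big).
\]
Lemma~\ref{energy}, with one exponent equal to $\alpha\pm2q$ and the others equal to $\alpha$, now gives
\[
\E\big(I_\kappa(F_\kappa[h_{sp}]\,Q_r)-X_\kappa\big)^2=\kappa!\,\big\|F_\kappa[h_{sp}](Q_r-1)\big\|_2^2\le C\gamma^2(r).
\]

Since $|B|\le1$ and $\kappa\alpha+2q<(\kappa+1)\alpha$, Assumption~\ref{a1} yields
$|B(x)|^j\le|B(x)|^{\kappa+1}\le C\|x\|^{-\kappa\alpha-2q}$ for all $j>\kappa$ and $x\ne0$. By \eqref{ito} and \eqref{riesz},
\[
\E V_r^2=\frac{(\kappa!)^2}{C_\kappa^2N_r^\kappa}\sum_{j>\kappa}\frac{C_j^2}{j!}\int_S\int_SB^j(r(u-v))h_{sp}(u)h_{sp}(v)\,\sigma(\dd u)\,\sigma(\dd v)
\le\frac{Cr^{-2q}}{L^\kappa(r)}.
\]
This is $O(\gamma^2(r))$ because $q>\theta$. Altogether, $\E(X_{r,G}-X_\kappa)^2\le C\gamma^2(r)$.

By Lemma~\ref{density} and Chebyshev's inequality, for every $\varepsilon>0$,
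\[
\rho(X_{r,G},X_\kappa)\le\sup_zP(|X_\kappa-z|\le\varepsilon)+P(|X_{r,G}-X_\kappa|>\varepsilon)
\le C\varepsilon+C\varepsilon^{-2}\gamma^2(r).
\]
Take $\varepsilon=\gamma^{2/3}(r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{old}]
With $\beta=d-1-\kappa\alpha$, the first term under the minimum in the bound for $\varkappa$ equals $\alpha\beta/(\alpha+\beta)<\min(\alpha,\beta)$. Also $\varkappa_1\le-2\tau$, $b/(2+b)\le1/3$, and $g(r)\le1$ for large $r$. Both claims thus follow from Theorem~\ref{main}.
\end{proof}

\section{Examples}\label{examples}

The simulations in \cite{AOV} use the Cauchy covariance $B(x)=(1+\|x\|^2)^{-\alpha/2}$ with $d=3$, $\alpha=2/3$ and $\kappa=2$. Here $L(1/z)$ is a constant multiple of $z^{7/6}\mathcal K_{7/6}(z)$, where $\mathcal K_\nu$ is the modified Bessel function of the second kind. This function is bounded and has a positive limit at zero, and its derivative $-z^{7/6}\mathcal K_{1/6}(z)$ is $O(z)$ as $z\to0$. So \eqref{remainder} holds with $\tau=-2$ and $g(r)=r^{-2}$. Theorem~\ref{main} gives every exponent $\varkappa<2/9$, whereas Corollary~\ref{old} requires $\varkappa<1/9$ for any admissible choice of $\tau$.

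It was conjectured in \cite{AOV}, with support from simulations on cubes, that the results persist on more general surfaces. Our proofs use the sphere only through \eqref{riesz} and the choice of the bumps $\varphi_j$. Both are available on any compact Lipschitz hypersurface, in particular on the boundary of a cube. Theorem~\ref{main} therefore holds for the integral functional on the right of \eqref{XrG} when $S$ is such a surface and $h_{sp}$ is a weight on it as in Section~\ref{results}.

\section{Directions for future research}\label{future}

We do not claim that the exponents in Theorem~\ref{main} are optimal. The coupling has root mean-square error $O(\gamma(r))$, and the power $2/3$ enters only in the last step of the proof. It is natural to ask whether the Kolmogorov distance is itself $O(\gamma(r))$ for every square-integrable $G$, and what lower bounds hold.

\end{document}
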